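# The universal breakdown point of signal subspace estimation from several covariance matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the spiked model with unitarily invariant noise, the SNR at which PCA breaks down depends on the noise spectrum and can be arbitrarily large. We show that a universal bound appears once the same rank-one signal is seen in $L\ge2$ complex matrices with independent noise. Above the SNR $(3+\sqrt{12L-3})/(2L-2)$, which is 5.8 dB for two matrices, an estimator that uses only the sample eigenvectors and their order is correlated with the signal. This holds for every positive definite, unitarily invariant noise with distinct eigenvalues. Below that SNR, some such noise defeats every estimator. For known SNRs and known, compactly supported noise spectra with Hölder densities, we compute the overlap of an explicit spectral estimator from the T-transform. We prove that this overlap is optimal when the noise is an invariant ensemble with a $C^1$ potential.**

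## I. Introduction

Nadakuditi and Benaych-Georges [1], [2] regard a sample covariance matrix (SCM) as an observation in its own right, with no snapshots behind it. They show that PCA breaks down at the SNR $1/T_\mu(b^+)$, where $\mu$ is the noise spectrum and $b$ is its upper edge, and they stress that this point is not universal. Their viewpoint raises a question: *what is the breakdown point when we are given two or more such matrices?* There are no snapshots to pool, and PCA on the average can be arbitrarily bad (Section V).

For a rank-one signal we provide 1) the exact worst-case breakdown point over invariant noise, which is infinite for one matrix and finite for two or more, with an estimator that attains it without knowing the noise (Theorems 3.1 and 3.2), and 2) the exact optimal overlap for smooth invariant ensembles with known, regular spectra (Theorems 3.3 and 3.4).

Earlier work on combining spiked matrices concerns noise of Wigner or Wishart type. It includes optimally weighted PCA [3], harmonic means [4], and sharp thresholds for multi-view models [5], [6], which also allow the spikes to be merely correlated. For a single matrix, bulk eigenvectors are known to carry information on subcritical spikes [7]. Spectral preprocessing for additive invariant noise is developed in [8], [9], and our weight (4) is the multiplicative analogue of a function used in [9]. We know of no earlier threshold for several matrices that holds for general invariant noise.

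## II. A model with several sample covariance matrices

### A. The model & assumptions

Fix $L$ and SNRs $\sigma_1,\dots,\sigma_L>0$. For an unknown unit vector $u\in\mathbb C^n$ we observe

$$S_l=(I+\sigma_l uu^*)^{1/2}X_l(I+\sigma_l uu^*)^{1/2},\qquad l=1,\dots,L,\tag{1}$$

where the $X_l$ are independent. We use three nested classes of noise.

- **Admissible:** $X_l$ is positive definite and unitarily invariant in law, and its eigenvalues are almost surely distinct. Its spectrum may depend on $l$ and $n$ in any way.
- **Regular:** in addition, the empirical eigenvalue distribution converges to a law $\mu_l$ with compact support in $(0,\infty)$ and a density that is Hölder continuous on $\mathbb R$. The extreme eigenvalues converge to the ends of the support.
- **Gibbs:** in addition, $X_l$ has density proportional to $\exp(-n\operatorname{Tr}V_l(X))$ on the positive definite matrices, with $V_l\in C^1(0,\infty)$. The potential may depend on $n$ if $V_l'$ converges locally uniformly.

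Wishart noise with $m$ snapshots and $n/m\to c\in(0,1)$ is Gibbs.

Limits are in probability as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $\operatorname{tr}$ for the normalized trace. An *estimator* is any measurable unit vector $e(S_1,\dots,S_L)$. It may depend on the SNRs and on the noise laws.

### B. The rank estimator

Let $\tilde u_{l,1},\dots,\tilde u_{l,n}$ be the eigenvectors of $S_l$ in decreasing order of eigenvalue. Put $R_l=\sum_j (j/n)\,\tilde u_{l,j}\tilde u_{l,j}^*$ and

$$w^\tau(F)=\frac{(1+\tau F)^2}{1+\tau}\quad(0\le F\le1),\qquad \gamma_*(\tau)=\frac{\tau^2}{\tau^2+3\tau+3}.$$

Choose design values $\tau_l>0$ with $\sum_l\gamma_*(\tau_l)=1$. The *rank estimator* $\hat u_{\rm rank}$ is a unit eigenvector for the smallest eigenvalue of

$$H_{\rm rank}=\sum_{l=1}^L w^{\tau_l}(R_l).\tag{2}$$

## III. Characterizing the breakdown point

**Theorem 3.1 (Universal recovery):** Let $L\ge2$, and let $\sigma_l\ge\tau_l$ for all $l$, with at least one strict inequality. There is $\kappa>0$, depending only on the $\sigma_l$ and $\tau_l$, such that

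$$\mathbb P\big(|\langle\hat u_{\rm rank},u\rangle|^2\ge\kappa\big)\longrightarrow1$$

uniformly over $u$ and over all admissible noise. For fixed design values, $\kappa\to1$ as $\min_l\sigma_l\to\infty$.

**Theorem 3.2 (Universal breakdown):** Let $L\ge1$ and $\sum_l\gamma_*(\sigma_l)<1$. There is a Gibbs noise, with the same law for all $l$, such that every estimator satisfies $\langle e,u\rangle\to0$ when $u$ is uniform on the sphere.

Suitable design values exist whenever $\sum_l\gamma_*(\sigma_l)>1$, so the worst-case boundary is exactly $\sum_l\gamma_*(\sigma_l)=1$. A single matrix is always below it. For $L\ge2$ equal SNRs the boundary is

$$\boxed{\ \sigma_*(L)=\frac{3+\sqrt{12L-3}}{2(L-1)}\ }$$

and the choice $\tau_l=\sigma_*(L)$ makes (2) free of parameters. For example, $\sigma_*(2)\approx3.79$, $\sigma_*(3)\approx2.19$ and $\sigma_*(7)=1$.

### A. Extension to noise with a known spectrum

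For regular noise, the T-transform $T_{\mu_l}(z)=\int t\,(z-t)^{-1}d\mu_l(t)$ extends continuously to $\mathbb R$ from the upper half-plane. The spectral measure of $S_l$ at $u$ converges to the law $\nu_l$ given by

$$T_{\nu_l}=\frac{(1+\sigma_l)T_{\mu_l}}{1-\sigma_lT_{\mu_l}}\tag{3}$$

(see Section IV-C). Define

$$w_l(x)=\frac{|1-\sigma_lT_{\mu_l}(x+i0)|^2}{1+\sigma_l},\qquad H=\sum_{l=1}^Lw_l(S_l),\tag{4}$$

and let $\hat u$ be a unit eigenvector for the smallest eigenvalue of $H$.

For $\nu_l\{w_l=0\}<q<1$, let $t_l(q)>0$ solve $\int t\,(w_l+t)^{-1}d\nu_l=q$. For smaller $q>0$, put $t_l(q)=0$. The *gain* of the $l$th matrix is

$$\gamma_l(q)=1-\frac{1-q}{q}\,t_l(q),\qquad \gamma_l(0)=1-\frac1{1+\chi_l},\qquad \chi_l=\int\frac{d\nu_l}{w_l}-1\in(0,\infty].$$

**Theorem 3.3 (Eigenvalue and eigenvector bias):** Let $L\ge2$, let the noise be regular, and suppose that $\sum_l\gamma_l(0)>1$. Then $\sum_l\gamma_l(q)=1$ has a unique solution $q_*\in(0,1)$, and

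$$\lambda_{\min}(H)\to L-1,\qquad|\langle\hat u,u\rangle|^2\to q_*.$$

**Theorem 3.4 (Optimality):** Let $L\ge2$, let the noise be Gibbs, and let $u$ be uniform on the sphere. Put $q_*=0$ if $\sum_l\gamma_l(0)\le1$. For every estimator $e$ and every $\varepsilon>0$,

$$\mathbb P\big(|\langle e,u\rangle|^2>q_*+\varepsilon\big)\to0.$$

Thus, for two matrices with Gibbs noise, recovery is possible if and only if $\chi_1\chi_2>1$.

### B. Connection with free probability theory

The following identity explains the constant 3 in $\gamma_*$.

**Proposition 3.5:** If the noise is regular and $w_l$ has no zeros, then $\nu_l$ has a density $\rho_l$, and

$$\chi_l=\frac{\sigma_l^2}{3(1+\sigma_l)}\Big(1+4\pi^2\int x^2\rho_l(x)^3\,dx\Big).$$

The integral is Voiculescu's free Fisher information [10] of the log-spectrum, up to normalization. Spreading the spectrum makes it small. The constant term survives because the model is multiplicative, and that term alone gives $\gamma_l(0)=\gamma_*(\sigma_l)$.

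## IV. Derivation of the breakdown point

### A. The limiting model

We use the conditionally free product of [11]. Let $\mu_l,\nu_l$ be compactly supported laws, let $\mathcal L^2_0$ denote mean-zero square-integrable functions, and put

$$\mathcal F=\mathbb C\Omega\oplus\bigoplus_{j\ge1}\ \bigoplus_{l_1,\dots,l_j}\mathcal L^2_0(\mu_{l_1})\otimes\cdots\otimes\mathcal L^2_0(\mu_{l_{j-1}})\otimes\mathcal L^2_0(\nu_{l_j}).$$

The sum is over words whose consecutive letters are distinct. Let $\mathcal F_{\ne l}$ be the span of the nonempty words not starting with $l$, and let $\xi_{\ne l}$ be the component of $\xi$ in it. For each $l$,

$$\mathcal F=\mathcal L^2(\nu_l)\oplus\big(\mathcal L^2(\mu_l)\otimes\mathcal F_{\ne l}\big),$$

where $1\in\mathcal L^2(\nu_l)$ is $\Omega$ and $1\otimes\xi=\xi$. Let $x_l$ be multiplication by the variable on $\mathcal L^2(\nu_l)$ and on $\mathcal L^2(\mu_l)$. The vector $\Omega$ is cyclic for $x=(x_1,\dots,x_L)$. Taking $\nu_l=\mu_l$ gives the usual free product space, denoted by $\mathcal F^0$.

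The next lemma is a form of asymptotic conditional freeness [12], [13]. We include a short proof.

**Lemma 4.1:** Let $A_l$ be deterministic Hermitian matrices of bounded norm, whose eigenvalue distributions tend to $\mu_l$ and whose spectral measures at $u$ tend to $\nu_l$. Let $Y_l=U_lA_lU_l^*$, with $U_l$ independent and Haar on the unitaries fixing $u$. For every noncommutative polynomial $P$,

$$\operatorname{tr}P(Y)\to\langle\Omega,P(x)\Omega\rangle_{\mathcal F^0},\qquad u^*P(Y)u\to\langle\Omega,P(x)\Omega\rangle_{\mathcal F}.$$

*Proof.* Let $Q=I-uu^*$ and $N=n-1$. The first limit is asymptotic freeness on $u^\perp$, since $Y_l-QY_lQ$ has rank at most two.

The state on $\mathcal F$ is determined by the rule $\langle\Omega,\prod_if_i(x_{l_i})\Omega\rangle=\prod_i\int f_i\,d\nu_{l_i}$, for alternating products of polynomials with $\int f_i\,d\mu_{l_i}=0$. In $u^*\prod_if_i(Y_{l_i})u$, insert $I=uu^*+Q$ between consecutive factors. The term with no $Q$ has the required limit.

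Every other term is a product of bounded factors, one of which has the form $a^*Wb$. Here $a=Qf_i(Y_{l_i})^*u$ and $b=Qf_j(Y_{l_j})u$ for some $i<j$, and $W$ is the product of the intermediate compressions $Qf_k(Y_{l_k})Q$. At a cost of $o(1)$, we may make these compressions traceless on $u^\perp$. Now

$$|a^*Wb|^2=\operatorname{Tr}(aa^*\,W\,bb^*\,W^*),$$

and centering $aa^*$ and $bb^*$ changes this by $O(1/N)$. What remains is an alternating product of bounded traceless matrices rotated by independent Haar unitaries. The expected normalized trace of such a product is $O(N^{-2})$, by the Weingarten expansion ([14]; [12, Theorem 3.3]). Hence $a^*Wb\to0$. ∎

The lemma extends to continuous functional calculus by polynomial approximation. The matrices $S_l$ and $R_l$ are invariant in law under the unitaries fixing $u$. We apply the lemma to them by rotating with independent $U_l$ and conditioning on the unrotated matrices.

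**Lemma 4.2:** Let $y_l$ be positive continuous functions with $\int y_l^{-1}d\mu_l\le s$ for all $l$. Then $\sum_ly_l(x_l)\ge(L-1)/s$ on $\mathcal F^0$, and as a quadratic form on $\Omega^\perp\subset\mathcal F$. In the setting of Lemma 4.1, the compression of $\sum_ly_l(Y_l)$ to $u^\perp$ is at least $(L-1)/s-o(1)$.

*Proof.* The operator bound follows the classical norm computations for free sums [15]. By Cauchy–Schwarz, $\int y_l|f|^2d\mu_l\ge|\int f\,d\mu_l|^2/s$. Hence $\langle\xi,y_l(x_l)\xi\rangle\ge\|\xi_{\ne l}\|^2/s$. On $\mathcal F^0$ we may add $|\langle\Omega,\xi\rangle|^2/s$ to the right side. Summing over $l$ proves the first claim.

The compressions $B_l$ of $y_l(Y_l)$ are independent Haar rotations of matrices bounded below by some $c_0>0$. By interlacing, $\limsup\operatorname{tr}B_l^{-1}\le s$. Split the ordered eigenvalues of $B_l$ into $K$ blocks of nearly equal size, and lower each eigenvalue to the minimum of its block. This decreases $B_l$ and raises $\operatorname{tr}B_l^{-1}$ by at most $1/(Kc_0)+o(1)$.

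Along a subsequence the block minima converge, so the rounded diagonal matrices converge jointly in moments and in norms of polynomials. By [16, Theorem 1.4], such strong convergence persists when independent Haar unitaries are adjoined, and these become free. The smallest eigenvalue of the rounded sum therefore tends to the bottom of the spectrum of a free sum. By the first claim, this is at least $(L-1)/(s+1/(Kc_0))$. Let $K\to\infty$. ∎

We shall use vectors of the form

$$\psi=\Omega+\sum_{j\ge1}\ \sum_{l_1,\dots,l_j}h_{l_1}\otimes\cdots\otimes h_{l_{j-1}}\otimes k_{l_j},\tag{5}$$

with $h_l\in\mathcal L_0^2(\mu_l)$ and $k_l\in\mathcal L_0^2(\nu_l)$. Put $M_{lm}=\|h_l\|^2\mathbf 1_{m\ne l}$. The squared norms of the words of length $j$, grouped by first letter, form the vector $M^{j-1}(\|k_l\|^2)_l$. When (5) converges, we have for each $l$

$$\psi=(1+k_l)\oplus\big((1+h_l)\otimes\psi_{\ne l}\big),\qquad\sum_l\psi_{\ne l}=(L-1)(\psi-\Omega).\tag{6}$$

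### B. Recovery under arbitrary noise

The source of universality is a deterministic inequality.

**Lemma 4.3:** Let $X>0$ have distinct eigenvalues and no eigenvector orthogonal to $u$. Let $1\le k<n$. Let $p(\sigma)$ be the squared norm of the projection of $u$ on the top $k$ eigenvectors of $(I+\sigma uu^*)^{1/2}X(I+\sigma uu^*)^{1/2}$. Then, for $\sigma\geq0$,

$$\frac{p(\sigma)}{1-p(\sigma)}\ge(1+\sigma)\,\frac{p(0)}{1-p(0)}.$$

*Proof.* Put $S(r)=e^{ruu^*/2}Xe^{ruu^*/2}$ for $r\ge0$. It has the eigenvalues of $X+(e^r-1)X^{1/2}uu^*X^{1/2}$, which are simple by strict interlacing. Call them $\lambda_1>\dots>\lambda_n>0$, and let $p_i$ be the squared overlaps of the eigenvectors with $u$. Since $S'=\frac12(uu^*S+Suu^*)$, first-order perturbation theory gives

$$p_i'=\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\,p_ip_j.$$

Sum over $i\le k$. The terms with $j\le k$ cancel in pairs, and every remaining coefficient exceeds one. Thus $p'\ge p(1-p)$. Integrate up to $r=\log(1+\sigma)$. ∎

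*Proof of Theorem 3.1.* For admissible noise, the squared coordinates of $u$ in the eigenbasis of $X_l$ are uniform on the simplex. So $p(0)-k/n\to0$ uniformly in $k$, at a rate that does not depend on the noise. By Lemma 4.3, the spectral measure of $R_l$ at $u$ gives each interval $[0,F]$ mass at least

$$\frac{(1+\sigma_l)F}{1+\sigma_lF}-\varepsilon_n=\int_0^F\frac{dF'}{w^{\sigma_l}(F')}-\varepsilon_n\tag{7}$$

w.h.p., for a sequence $\varepsilon_n\to0$ that does not depend on the noise.

It suffices to treat rotations of an arbitrary deterministic sequence satisfying (7), with a constant $\kappa$ independent of the sequence. Passing to a subsequence, we may assume that the spectral measures converge to laws $\nu_l$. These satisfy (7) with $\varepsilon_n=0$. The laws $\mu_l$ are uniform on $[0,1]$.

In this proof write $w_l=w^{\tau_l}$ and $\gamma_l=\gamma_*(\tau_l)$. Direct integration gives

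$$\int_0^1w_l^{-1}\,dF=1,\qquad\int_0^1w_l^{-2}\,dF=\frac1{1-\gamma_l}.$$

By Lemma 4.2 with $s=1$, the compression of $H_{\rm rank}$ to $u^\perp$ is at least $L-1-o(1)$. We now show that $H_{\rm rank}$ has a smaller eigenvalue.

Since $1/w_l$ is strictly decreasing, (7) gives

$$g_l:=\int\frac{d\nu_l}{w_l}\ \ge\ \bar g_l:=\int_0^1\frac{dF}{w^{\tau_l}w^{\sigma_l}}\ \ge\ \frac1{1-\gamma_l}.$$

The last inequality is strict when $\sigma_l>\tau_l$. As $\sum_l(1-\gamma_l)=L-1$, it follows that

$$\Delta:=L-1-\sum_l1/\bar g_l>0.$$

For $\theta\in(0,1)$, take $1+k_l=1/(g_lw_l)$ and $h_l=\theta(1/w_l-1)$ in (5). Then $\|h_l\|^2=\theta^2\gamma_l/(1-\gamma_l)$, so $M\gamma=\theta^2\gamma$ for the positive vector $\gamma=(\gamma_l)$. The $k_l$ are bounded in terms of $\tau_l$. Hence $\|\psi\|^2\le C/(1-\theta)$, where $C$ denotes constants depending only on the design values. By (6),

$$\langle\psi,w_l(x_l)\psi\rangle=\frac1{g_l}+\|\psi_{\ne l}\|^2\Big(1+(1-\theta)^2\int_0^1(w_l-1)\,dF\Big).$$

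Since $\sum_l\|\psi_{\ne l}\|^2=(L-1)(\|\psi\|^2-1)$, summing gives

$$\Big\langle\psi,\Big(\sum_lw_l(x_l)-(L-1)\Big)\psi\Big\rangle\le-\Delta+C(1-\theta).$$

Fix $\theta$ so that the right side is at most $-\Delta/2$. Approximate $\psi$ by a vector $P(x)\Omega$, and use $P(R)u$ as a test vector. By Lemma 4.1, $\lambda_{\min}(H_{\rm rank})\le L-1-\delta$ w.h.p., where $\delta>0$ depends only on the $\sigma_l$ and $\tau_l$.

Write $\hat u_{\rm rank}=\alpha u+y$ with $y\perp u$, and let $G=H_{\rm rank}-(L-1)I$, so that $\|G\|\le C$. The compression bound gives, w.h.p.,

$$-\delta\ge\hat u_{\rm rank}^*G\,\hat u_{\rm rank}\ge-3C|\alpha|-o(1).$$

This proves the first claim.

For the second, put $\lambda_0=\sum_l(1+\tau_l)^{-1}$. Then $H_{\rm rank}\ge\lambda_0$ and $\lambda_0<\sum_l(1-\gamma_l)=L-1$. By interlacing, the second smallest eigenvalue is at least $L-1-o(1)$. Thus

$$|\alpha|^2\ge\frac{L-1-u^*H_{\rm rank}u}{L-1-\lambda_0}-o(1).$$

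By (7), $u^*H_{\rm rank}u\le\sum_l\int_0^1w^{\tau_l}/w^{\sigma_l}\,dF+o(1)$. This sum tends to $\lambda_0$ as $\min_l\sigma_l\to\infty$. ∎

### C. The gain of a single matrix

Assume regular noise and drop the index $l$. The rank-one resolvent formula gives

$$u^*S(z-S)^{-1}u=\frac{(1+\sigma)T_n(z)}{1-\sigma T_n(z)},\qquad T_n(z)=u^*X(z-X)^{-1}u\to T_\mu(z).$$

This proves (3). The eigenvalue distribution of $S$ tends to $\mu$ by interlacing, and its spectrum stays in a compact subset of $(0,\infty)$ w.h.p.

On the open set $\{w>0\}$, Stieltjes inversion in (3) gives $d\nu=d\mu/w$. At a point $x>0$ where $w=0$, the value $T_\mu(x+i0)$ is real, so the density of $\mu$ vanishes there. Therefore

$$d\mu=w\,d\nu.\tag{8}$$

The mean of $\nu$ is $1+\sigma$ times that of $\mu$. Hence $\nu\neq\mu$, and $w$ is not $\nu$-a.e. constant.

Let $g(t)=\int(w+t)^{-1}d\nu$. As $t$ runs over $(0,\infty)$, the quantity $q=tg(t)$ increases strictly from $\nu\{w=0\}$ to $1$, and $1-\gamma(q)=1/g(t)-t$. The latter has derivative

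$$g^{-2}\int(w+t)^{-2}d\nu-1>0.$$

It tends to $1/(1+\chi)$ as $t\to0$ and to $\int w\,d\nu=1$ as $t\to\infty$. So $\gamma$ is continuous and positive on $[0,1)$, strictly decreasing wherever it is below $1$, and tends to $0$ as $q\to1$.

*Wishart noise.* With $y=1/T_\mu(z)$ we have $z=z(y):=1+c+y+c/y$ and $\int(z-x)^{-1}d\mu(x)=1/(y+c)$. On the support, $|y|^2=c$, so

$$w(x)=\frac{\sigma\,(z(\sigma)-x)}{c(1+\sigma)}.$$

For real $y>\max(\sigma,c/\sigma)$, take $t=\sigma(z(y)-z(\sigma))/(c(1+\sigma))$. By (8),

$$1-q=\int\frac{d\mu}{w+t}=\frac{c(1+\sigma)}{\sigma(y+c)},$$

and then $\gamma=\sigma/y$. Eliminating $y$ gives

$$\gamma(q)=\min\Big\{1,\ \frac{\sigma^2(1-q)}{c(1+\sigma q)}\Big\}.\tag{9}$$

*Proof of Proposition 3.5.* Here $T=T_\nu(\cdot+i0)$ is continuous, $\operatorname{Im}T=-\pi x\rho$, and $T_\nu(0)=-1$. Cauchy's formula for $T_\nu^k$ at $0$ reads

$$(-1)^k=\frac1\pi\int\operatorname{Im}(T^k)\,\frac{dx}{x}.$$

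For $k=2$ this gives $\int\operatorname{Re}T\,d\nu=-\frac12$. For $k=3$, using $\operatorname{Im}(T^3)=3|T|^2\operatorname{Im}T-4(\operatorname{Im}T)^3$, it gives

$$\int|T|^2d\nu=\frac13\Big(1+4\pi^2\int x^2\rho^3dx\Big).$$

By (3), $1/w=(1+\sigma)\,|1+\frac{\sigma}{1+\sigma}T|^2$. Integrate against $\nu$. ∎

### D. The smallest eigenvalue and its eigenvector

*Proof of Theorem 3.3.* Section IV-C gives the existence and uniqueness of $q=q_*$. Because $L\ge2$, each $\gamma_l:=\gamma_l(q)$ lies in $(0,1)$, so $t_l:=t_l(q)>0$. Put $s=1-q$. By (8) and $\sum_l\gamma_l=1$,

$$\int\frac{d\mu_l}{w_l+t_l}=s,\qquad\int\frac{t_l\,d\nu_l}{w_l+t_l}=q,\qquad\sum_lt_l=\frac{(L-1)q}{s}.\tag{10}$$

Write $\mathbf H=\sum_lw_l(x_l)$.

*The gap.* Choose $q'<q$ close enough that every $t_l(q')>0$. Apply Lemma 4.2 to $y_l=w_l+t_l(q')$. The resulting lower bound for $\mathbf H$ is

$$\frac{L-1}{1-q'}-\sum_lt_l(q')=L-1+\delta,\qquad\delta:=\frac{q'}{1-q'}\Big(\sum_l\gamma_l(q')-1\Big)>0.$$

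So $\mathbf H\ge L-1+\delta$ on $\mathcal F^0$. On $\mathcal F$, its spectral subspace below $L-1+\delta$ has dimension at most one. Likewise, $H$ has at most one eigenvalue below $L-1+\delta/2$ w.h.p.

*The eigenvector.* In (5), take

$$1+h_l=\frac1{s(w_l+t_l)},\qquad1+k_l=\frac{t_l}{q(w_l+t_l)}.$$

These functions $h_l,k_l$ are centered by (10). With $J_l=\int(w_l+t_l)^{-2}d\mu_l$, (8) gives

$$\|h_l\|^2=\frac{J_l}{s^2}-1,\qquad\|k_l\|^2=\frac sq-\frac{t_lJ_l}{q^2}.$$

Since $1-\gamma_l=st_l/q$, it follows that

$$\|k_l\|^2=\frac sq\big(\gamma_l-\|h_l\|^2(1-\gamma_l)\big)=\frac sq\,(\gamma-M\gamma)_l.$$

The left side is positive, so $M$ has spectral radius below one. Summing the geometric series gives

$$\|\psi\|^2=1+\frac sq=\frac1q,\qquad\|\psi_{\ne l}\|^2=\frac sq(1-\gamma_l)=\frac{s^2t_l}{q^2}.$$

By (6), $(w_l(x_l)+t_l)\psi=(t_l/q)\Omega+\psi_{\ne l}/s$. Summing over $l$ and using (10), we obtain $\mathbf H\psi=(L-1)\psi$.

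The limiting spectral measure of $H$ at $u$ therefore has an atom of mass $1/\|\psi\|^2=q$ at $L-1$, and no other mass below $L-1+\delta$. Together with the gap, this proves the theorem. ∎

The optimality proof needs two further limits. Let $\phi$ be continuous, equal to $1$ below $L-1+\delta/4$ and to $0$ above $L-1+\delta/2$. Put $\phi_1(x)=(1-\phi(x))/(x-L+1)$, extended by zero at $L-1$. Then $\phi(H)=\hat u\hat u^*$ w.h.p., and $\phi(\mathbf H)\Omega=q\psi$. For continuous $f$, Lemma 4.1 with (6) and (8) gives

$$q\,\hat u^*f(S_l)\hat u\to q^2\langle\psi,f(x_l)\psi\rangle=\int\frac{t_lf}{w_l+t_l}\,d\nu_l.\tag{11}$$

Next let $\psi^0\in\mathcal F^0$ be the vector (5) with $k_l=h_l$. The same summation gives $(\mathbf H-L+1)\psi^0=\Omega/s$. Hence

$$\operatorname{tr}\big(f(S_l)\phi_1(H)\big)\to s\langle\Omega,f(x_l)\psi^0\rangle=\int\frac{w_lf}{w_l+t_l}\,d\nu_l.\tag{12}$$

The limits in (11) and (12) add up to $\int f\,d\nu_l$.

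### E. No estimator does better

*Proof of Theorem 3.4.* Assume first that $q=q_*>0$. We compare the posterior law $\pi$ of $u$ with a projected Gaussian law, on a set that contains $u$ w.h.p. Let $\eta\in(0,1/10]$, to be chosen below.

*Step 1: the posterior is nearly flat on a typical set.* Let $D_{l,v}=(I+\sigma_lvv^*)^{1/2}$. The Jacobian of $X\mapsto D_{l,v}XD_{l,v}$ does not depend on the unit vector $v$. So $\pi$ has density proportional to $e^{-nE(v)}$ on the sphere, where

$$E(v)=\sum_l\operatorname{Tr}V_l(Z_{l,v}),\qquad Z_{l,v}=D_{l,v}^{-1}S_lD_{l,v}^{-1}.$$

The eigenvalues of $Z_{l,v}$ are those of $S_l(I-\frac{\sigma_l}{1+\sigma_l}vv^*)$, and they interlace those of $S_l$. W.h.p. all of them lie, for every $v$, in a fixed compact interval $J\subset(0,\infty)$. Hence, for $f\in C^1(J)$,

$$|\operatorname{Tr}f(Z_{l,v})-\operatorname{Tr}f(S_l)|\le\int_J|f'|.$$

Also, $\operatorname{Tr}Z_{l,v}^k-\operatorname{Tr}S_l^k$ is a polynomial in the moments $v^*S_l^jv$, $j\le k$, whose coefficients do not depend on $n$.

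Approximate $V_l'$ and $w_l$ uniformly on $J$ by polynomials. We obtain $K$ and $\varrho>0$ such that, on

$$\mathcal M=\Big\{v:\ \Big|v^*S_l^jv-\int x^jd\nu_l\Big|\le\varrho\ \text{ for all }l\text{ and }j\le K\Big\},$$

the oscillation of $E$ is at most $\eta$ and $|v^*Hv-L|\le\eta$. The second bound uses $\int w_l\,d\nu_l=1$. By Section IV-C, $u\in\mathcal M$ w.h.p.

*Step 2: a Gaussian comparison law.* Condition on the data. All statements in Steps 2 and 3 hold on an event for the data whose probability tends to one.

Let $\zeta\sim\mathcal{CN}(0,1)$ and $y\sim\mathcal{CN}(0,\phi_1(H)/n)$ be independent, and put $z=\sqrt q\,\zeta\hat u+y$. Note that $y\perp\hat u$. The covariance of $z$ is $\Sigma/n$, where

$$\Sigma=nq\,\hat u\hat u^*+\phi_1(H),\qquad\|\Sigma^{-1}-(H-L+1)\|\to0.$$

Let $\beta$ be the law of $v=z/\|z\|$. Its density on the sphere is proportional to $(v^*\Sigma^{-1}v)^{-n}$. On $\mathcal M$ we have $|v^*\Sigma^{-1}v-1|\le2\eta$, so this density varies there by a factor of at most $e^{5\eta n}$. With Step 1, for every Borel set $\mathcal B$,

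$$\pi(\mathcal B\cap\mathcal M)\le e^{6\eta n}\,\frac{\beta(\mathcal B\cap\mathcal M)}{\beta(\mathcal M)}.\tag{13}$$

Since $\|\phi_1(H)\|\le2/\delta$, Chebyshev's inequality gives

$$z^*S_l^jz=q|\zeta|^2\,\hat u^*S_l^j\hat u+\operatorname{tr}\big(S_l^j\phi_1(H)\big)+o_{\mathbb P}(1),\qquad0\le j\le K.$$

By (11) and (12), $v\in\mathcal M$ w.h.p. when $|\zeta|^2$ lies in a sufficiently small fixed neighbourhood of $1$. So $\beta(\mathcal M)$ is bounded below by a positive constant.

*Step 3: large overlaps are exponentially rare.* Let $\mathcal B=\{v:|\langle e,v\rangle|^2>q+\varepsilon\}$, and fix a small $\xi>0$. Consider the event

$$|z^*\Sigma^{-1}z-1|\le\xi,\qquad\big|\|y\|^2-s\big|\le\xi,\qquad|\langle e,y\rangle|^2\le\xi.$$

The first two statistics are averages of $n$ independent exponential variables with bounded weights. Their means are $1$ and, by (12), $s+o(1)$. The third is exponential with mean at most $2/(\delta n)$. The event therefore fails with probability at most $e^{-c_1n}$, where $c_1>0$ depends only on $\xi$ and $\delta$.

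Suppose that the event holds, that $v\in\mathcal M$, and that $\eta\le\xi$. Then

$$\|z\|^2=\frac{z^*\Sigma^{-1}z}{v^*\Sigma^{-1}v}=1+O(\xi),\qquad q|\zeta|^2=\|z\|^2-\|y\|^2=q+O(\xi).$$

Consequently $|\langle e,v\rangle|\le\sqrt q+O(\sqrt\xi)$.

Choose $\xi$ so small that this excludes $v\in\mathcal B$, and then choose $\eta=\min(\xi,c_1/7,1/10)$. By (13), $\pi(\mathcal B\cap\mathcal M)\to0$. Hence

$$\mathbb P(u\in\mathcal B)\le\mathbb P(u\notin\mathcal M)+\mathbb E\,\pi(\mathcal B\cap\mathcal M)\to0.$$

*Step 4: the case $\sum_l\gamma_l(0)\le1$.* Every $\gamma_l$ is now below $1$, and hence strictly decreasing. For any $q'\in(0,1)$ we thus have $0<\sum_l\gamma_l(q')<1$.

Give the estimator one more independent matrix of the form (1), with Wishart noise and $m=2n$. By (9), its SNR can be chosen so that its gain at $q'$ is $1-\sum_l\gamma_l(q')$. The enlarged problem has $q_*=q'$, and Steps 1–3 apply to it. Since $q'$ is arbitrary, the theorem follows. ∎

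### F. The least favourable noise

*Proof of Theorem 3.2.* If $L=1$, append a second matrix whose SNR is small enough to preserve the hypothesis. We may thus assume $L\ge2$.

Let $Y$ have the triangular density $f$ on $[-1,1]$, and let $\mu$ be the law of $e^{\Lambda Y}$. Its density is Lipschitz and its support is $[a,b]=[e^{-\Lambda},e^\Lambda]$. Put $F(y)=\mathbb P(Y>y)$. From the identity

$$\frac1{e^r-1}=-\mathbf 1_{r<0}+\frac{\operatorname{sgn}r}{e^{|r|}-1}$$

we obtain

$$T_\mu(e^{\Lambda y}+i0)=-F(y)+\int_0^\infty\frac{f(y-r)-f(y+r)}{e^{\Lambda r}-1}\,dr-\frac{i\pi f(y)}{\Lambda}.$$

The last two terms are $O(1/\Lambda)$ uniformly in $y$. Thus $w_l(e^{\Lambda y})\to w^{\sigma_l}(F(y))$ uniformly as $\Lambda\to\infty$. In particular, $w_l$ has no zeros on $(0,\infty)$ for large $\Lambda$. Since $F(Y)$ is uniform on $[0,1]$, (8) gives

$$1+\chi_l=\int w_l^{-2}d\mu\longrightarrow\int_0^1(w^{\sigma_l})^{-2}dF=\frac1{1-\gamma_*(\sigma_l)}.$$

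Fix $\Lambda$ so large that $\sum_l\gamma_l(0)<1$.

It remains to realize $\mu$ by Gibbs noise. Take

$$V(x)=2\int\log|x-t|\,d\mu(t)+\operatorname{dist}(x,[a,b])^2.$$

This potential is $C^1$ and confining on $[0,\infty)$. The function $V(x)-2\int\log|x-t|\,d\mu(t)$ vanishes on $[a,b]$ and is positive elsewhere. These conditions imply that the eigenvalue distribution converges to $\mu$ and that the extreme eigenvalues converge to $a$ and $b$ [17, Theorem 1.1 and Proposition 2.1]. Theorem 3.4 now applies with $q_*=0$. ∎

## V. Applications and Extensions

*Wishart noise.* By (9), the optimal overlap above the breakdown point solves

$$\sum_l\frac{\sigma_l^2(1-q)}{c_l(1+\sigma_lq)}=1.$$

This is the equation for optimally weighted PCA in [3]. For equal SNRs it is the overlap obtained by pooling the snapshots.

*Averaging can be arbitrarily bad.* Inverse Wishart noise with mean $1$ and variance $c$ has S-transform $1-cz$. The average of $L$ independent copies has S-transform $1-cz/L$. With equal SNRs, the formula of [1] shows that PCA on $\frac1L\sum_lS_l$ breaks down at

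$$c/L+\sqrt{c^2/L^2+c/L},$$

which is unbounded in $c$. For $L=2$ and $c=10$ this is about $10.5$, while the rank estimator succeeds above $3.8$.

*A bound from two moments.* Suppose that all matrices have SNR $\sigma$ and regular noise with spectrum $\mu$. Let $c$ be the variance of $\mu$ divided by its squared mean. When $\chi$ is finite, it equals $\int(d\nu/d\mu-1)^2d\mu$. Comparing the means of $\nu$ and $\mu$ by Cauchy–Schwarz gives $\chi\ge\sigma^2/c$.

Theorem 3.3 therefore yields recovery whenever $\sigma>\sqrt{c/(L-1)}$. This is the breakdown point of $L-1$ pooled Wishart matrices with the same $c$. So, at a fixed mean and variance, any regular departure from Wishart noise costs at most one matrix.

*Scope.* We have treated complex matrices and a rank-one signal. The rank estimator attains the worst-case breakdown point, but we do not claim that its overlap above that point is the best possible. The optimality in Theorem 3.4 is proved for Gibbs noise only.

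## VI. Conclusion

For one matrix, no SNR suffices against all invariant noise. For $L\ge2$ matrices with a common SNR, the worst-case breakdown point is $\sigma_*(L)$, and the ordered eigenvectors are enough to attain it. The reason is Lemma 4.3: whatever the noise, a spike of strength $\sigma$ multiplies the odds of the signal's mass in every leading eigenspace by at least $1+\sigma$. One matrix need not reveal this bias, but two independent matrices reveal it through the alignment of their eigenspaces.
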